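\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\pb}{\bm{p}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\wb}{\bm{w}}
\newcommand{\gb}{\bm{g}}
\newcommand{\rb}{\bm{r}}
\newcommand{\kb}{\bm{k}}
\newcommand{\xb}{\bm{x}}
\newcommand{\zb}{\bm{z}}
\newcommand{\X}{\bm{X}}
\newcommand{\Kb}{\bm{K}}
\newcommand{\W}{\bm{W}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\ps}{\pb^{\mathrm{mm}}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
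\newcommand{\tn}[1]{\|#1\|}

\title{A Short Proof of Max-Margin Token Selection in Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax attention trained by gradient descent learns to select tokens, and it does so with maximum margin. Tarzanagh, Li, Zhang and Oymak made this precise: when started far enough out in a cone around a locally-optimal max-margin direction, the attention weights diverge in norm and converge to that direction. We give a short, self-contained proof of their theorem. It rests on one observation: in each step, the \emph{squared} distance to the max-margin axis grows by at most a constant times the progress along the axis. The iterates are therefore trapped in a paraboloid, which both keeps them in the cone and forces their direction to converge. The argument needs no descent lemma, no case analysis and no general-position assumption. It also proves the companion global convergence theorem, allows stepsizes of any size, and yields convergence rates.
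\end{abstract}

\section{Introduction}\label{sec:intro}

An attention layer \cite{bahdanau,vaswani} averages its input tokens with trainable softmax weights. Training tends to concentrate these weights on a few tokens. Tarzanagh, Li, Zhang and Oymak \cite{TLZO} explained this for the model $f(\X)=\vb^\top\X^\top\mathbb{S}(\Kb\pb)$, in which $\X$ holds the tokens, $\Kb$ holds their keys, $\vb$ is a fixed head and $\mathbb{S}$ is the softmax. Their main theorem \cite[Theorem~3]{TLZO} says that suitably initialized gradient descent on $\pb$ converges in direction to the solution of a hard-margin SVM, which separates locally-optimal tokens from the others.

The original proof compares the correlation of the gradient with $\pb$ to its correlation with the SVM solution, up to a factor $1+\pi$, for every $\pi>0$. This takes an expansion of the softmax Jacobian and a case analysis over directions, inputs and tokens. A second argument keeps the iterates in a cone. A third, based on smoothness and descent, turns the comparison into convergence. This leads us to ask:
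\begin{quote}
\textbf{Q:} Can a single inequality keep the iterates in the cone and also make them converge?
\end{quote}
It can. Let $\ub$ be the SVM solution and write $\pb=a\ub+\wb$ with $\wb\perp\ub$. We show that, for a constant $B$,
\begin{equation}\label{eq:idea}
\tn{\wb}^2-Ba\quad\text{never increases along gradient descent.}
\end{equation}
Far from the origin a paraboloid widens more slowly than a cone, so the iterates cannot leave the cone. As $a\to\infty$ they obey $\tn{\wb}=O(\sqrt a)$, so they align with $\ub$. The paper contributes the following.

\smallskip
\noindent$\bullet$ \textbf{Short proofs of global and local convergence (Sec.~\ref{sec:main}):} From \eqref{eq:idea} we derive the main theorem of \cite{TLZO} (Theorem~\ref{thm:local} below) and its global companion (Theorem~\ref{thm:global}). Beyond calculus, the only outside fact we use is the KKT condition of the SVM.

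\smallskip
\noindent$\bullet$ \textbf{Large stepsizes and rates (Sec.~\ref{sec:local}):} The proof never tracks the value of the loss, so it needs no smoothness bound on the stepsize. It shows that one minus the cosine between $\pb(t)$ and $\ub$ is $O(1/\log t)$, and $O(1/t)$ if the gradient is normalized.

\smallskip
Section~\ref{sec:related} credits the ideas we build on, and Section~\ref{sec:discuss} discusses the scope of the argument. Complete proofs are in the appendix.

\subsection{Preliminaries}

\paragraph{Notations.} We write $[N]=\{1,\dots,N\}$ and $\tn{\cdot}$ for the Euclidean norm. For nonzero vectors, $\cos(\pb,\ub)=\ip{\pb}{\ub}/(\tn{\pb}\tn{\ub})$. Inputs are indexed by $i$, tokens by $\tau$ and iterations by $t$. Constants in $O(\cdot)$ may depend on everything except $t$.

\paragraph{Problem definition.} The data are $(Y_i,\X_i,\Kb_i)_{i=1}^n$, with $Y_i\in\{-1,1\}$, $\X_i,\Kb_i\in\R^{T\times d}$ and $T\ge2$. The rows of $\X_i$ are the tokens $\xb_{i\tau}$, and the rows of $\Kb_i$ are the keys $\kb_{i\tau}$. The keys are arbitrary; the usual choice is $\Kb_i=\X_i\W^\top$. With $\vb\in\R^d$ fixed, the training risk is
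\begin{equation}\tag{ERM}\label{eq:erm}
\Lc(\pb)=\frac1n\sum_{i=1}^n\ell\big(Y_i\,\vb^\top\X_i^\top\mathbb{S}(\Kb_i\pb)\big),
\qquad \mathbb{S}(\bm{h})_\tau=\frac{e^{h_\tau}}{\sum_{\sigma\in[T]}e^{h_\sigma}}.
\end{equation}

\paragraph{Optimization.} Gradient descent with stepsize $\eta>0$ is the iteration
\begin{equation}\tag{GD}\label{eq:gd}
\pb(t+1)=\pb(t)+\eta\,\gb(\pb(t)),\qquad \gb:=-\nabla\Lc .
\end{equation}

\section{Global and Local Margin Maximization from One Inequality}\label{sec:main}

The loss need not be convex. We ask only the following.

\begin{assumption}[Decreasing Loss]\label{ass:loss}
The function $\ell:\R\to\R$ is continuously differentiable and $\ell'<0$.
\end{assumption}

In \cite{TLZO}, $\ell'$ is also required to be Lipschitz on bounded intervals, which we do not need. The condition $\ell'<0$ is worded there as ``strictly decreasing'', and is used in the form $\ell'<0$ in the proofs of their Lemmas~4 and~7. It has to be read this way: Appendix~\ref{app:example} shows that both theorems fail for $\ell(x)=-x^3$.

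Choose one token index $\alpha_i\in[T]$ for each input, and let $\bal=(\alpha_i)_{i=1}^n$. Put $\Jc=\{(i,\tau)\in[n]\times[T]:\tau\ne\alpha_i\}$, and for $j=(i,\tau)\in\Jc$ put $\zb_j=\kb_{i\alpha_i}-\kb_{i\tau}$. The attention SVM of \cite{TLZO} is
\begin{equation}\tag{ATT-SVM}\label{eq:svm}
\ps(\bal)=\arg\min_{\pb}\tn{\pb}\quad\text{subject to}\quad \ip{\zb_j}{\pb}\ge1\ \text{ for all }j\in\Jc .
\end{equation}
When it is feasible we abbreviate $\ub=\ps(\bal)$, which is nonzero. We then give every $\pb\in\R^d$ the coordinates
\[
\pb=a\ub+\wb,\qquad a=\ip{\pb}{\ub}/\tn{\ub}^2,\qquad \wb\perp\ub .
\]
Both theorems come from the following property of the negative gradient.

\begin{definition}[Drift Condition]\label{def:drift}
The drift condition holds at $\pb=a\ub+\wb$ with constant $M>0$ if $\gb=\gb(\pb)$ satisfies
\begin{equation}\tag{Drift}\label{eq:drift}
\ip{\gb}{\ub}>0,\qquad \tn{\gb}\le M\ip{\gb}{\ub},\qquad \ip{\gb}{\wb}\le M\ip{\gb}{\ub}.
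\end{equation}
\end{definition}

The point of the last inequality is that $M$ does not grow with $\tn{\wb}$. Expanding a square turns \eqref{eq:drift} into \eqref{eq:idea}; see Lemma~\ref{lem:key}.

\subsection{Global convergence of gradient descent}

\begin{definition}[Scores and Optimal Tokens \cite{TLZO}]
Token $\xb_{i\tau}$ has score $\gamma_{i\tau}=Y_i\,\vb^\top\xb_{i\tau}$. We write $\opt_i$ for an index of highest score in input $i$.
\end{definition}

\begin{assumption}\label{ass:score}
Within each input $i$, the tokens $\tau\neq\opt_i$ share one score, which is smaller than $\gamma_{i\opt_i}$.
\end{assumption}

\begin{theorem}[Global Convergence]\label{thm:global}
Let Assumptions~\ref{ass:loss} and~\ref{ass:score} hold, and let \eqref{eq:svm} be feasible for $\bal=(\opt_i)_{i=1}^n$, with solution $\ub$. For every $\eta>0$ and every $\pb(0)$, the iterates \eqref{eq:gd} satisfy $\tn{\pb(t)}\to\infty$. If $n=1$, then $\pb(t)/\tn{\pb(t)}\to\ub/\tn{\ub}$.
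\end{theorem}

This is \cite[Theorem~2]{TLZO}, where feasibility is implicit. The statement there requires $\eta\le1/L_p$, with $L_p$ a smoothness constant of $\Lc$.

\subsection{Local convergence of gradient descent}\label{sec:local}

For general scores, the limit depends on the initialization. The relevant directions are those in which each selected token outscores its closest competitors.

\begin{definition}[SVM-Neighbors and Local Optimality \cite{TLZO}]\label{def:local}
Let \eqref{eq:svm} be feasible for $\bal$, with solution $\ub$. The SVM-neighbors are the active constraints $\Sc=\{j\in\Jc:\ip{\zb_j}{\ub}=1\}$. The indices $\bal$ are locally optimal if $\gamma_{i\alpha_i}>\gamma_{i\tau}$ for every $(i,\tau)\in\Sc$.
\end{definition}

Some inputs may have no SVM-neighbor, and a token that is not a neighbor may have any score. The initial point is taken from the truncated cone
\[
\Cc_{\mu,R}(\ub)=\{\pb\in\R^d:\ \tn{\pb}\ge R,\ \cos(\pb,\ub)\ge1-\mu\}.
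\]

\begin{theorem}[Local Convergence]\label{thm:local}
Let Assumption~\ref{ass:loss} hold, let $\bal$ be locally optimal, and let $\ub=\ps(\bal)$. There is $\mu\in(0,1)$, and for every $\bar\eta>0$ there is $R>0$, such that the following holds. The set $\Cc_{\mu,R}(\ub)$ contains no stationary point of $\Lc$. For every $\pb(0)\in\Cc_{\mu,R}(\ub)$ and every $\eta\in(0,\bar\eta]$, the iterates \eqref{eq:gd} satisfy
\[
\tn{\pb(t)}\to\infty\qquad\text{and}\qquad\frac{\pb(t)}{\tn{\pb(t)}}\to\frac{\ub}{\tn{\ub}} .
\]
Moreover, $1-\cos(\pb(t),\ub)=O(1/\log t)$.
\end{theorem}

Taking $\bar\eta=1/L_p$ gives \cite[Theorem~3]{TLZO} in full.

Here is why \eqref{eq:drift} holds far out in the cone. Up to a negligible error, $\gb$ equals $e^{-a}\sum_{j\in\Sc}c_je^{-y_j}\zb_j$, where $y_j=\ip{\zb_j}{\wb}$ and the $c_j$ lie between two positive constants. Since $\ub$ has maximum margin, some $y_j$ is nonpositive, and so $\ip{\gb}{\ub}$ is at least of order $e^{-a}$. Since $ye^{-y}\le1$ for all real $y$, the product $\ip{\gb}{\wb}$ is at most of order $e^{-a}$. Lemma~\ref{lem:local} supplies the details.

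\section{Related Work}\label{sec:related}

\noindent\textbf{Implicit Regularization.}
Our tools come from linear classification. Soudry et al.\ \cite{soudry} proved that gradient descent on separable data finds the max-margin direction, and the bound on $ye^{-y}$ is already used in their analysis. Ji and Telgarsky \cite{JT} track the squared norm of the component orthogonal to that direction. Wu, Braverman and Lee \cite{WBL} use the same decomposition to treat every constant stepsize. These two papers control the orthogonal component under the assumption that the support vectors span the data and are non-degenerate.

Feng and Paudice \cite{FP} dispense with that assumption for adversarial logistic regression. Their argument uses convexity of the risk and a sequence of comparison points, and its simplest form gives $\tn{\wb(t)}^2=O(\log t)$, which they then sharpen. Our logarithmic lower bound on $a(t)$ is obtained as in \cite{WBL,FP}. Charging squared step lengths to progress along $\ub$ also appears in \cite{FP}, and playing a squared norm against an inner product goes back to Novikoff's analysis of the perceptron \cite{novikoff}.

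What we add is the use of the pointwise bound $\ip{\gb}{\wb}\le M\ip{\gb}{\ub}$. It needs neither convexity nor a restoring force on $\wb$, and it tolerates the varying coefficients that softmax produces. It also gives the invariance of the cone, a question that does not arise in the convex setting.

\medskip
\noindent\textbf{Attention Mechanism.}
The two convergence theorems and the notion of local optimality are due to \cite{TLZO}. They were carried over to key-query matrices in \cite{TLTO}. Vasudeva, Deora and Thrampoulidis \cite{VDT} prove global convergence of normalized gradient descent for nearly orthogonal tokens, with cosine error $O((\log t)^2/t)$. Their proof goes through a quantitative form of the $1+\pi$ comparison. Julistiono, Tarzanagh and Azizan \cite{JTA} extend local convergence to mirror descent, using two nested cones and small stepsizes. In the Euclidean case their cosine error is $O((\log\log t)^2/\log t)$.

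The proof of Theorem~\ref{thm:local} differs from that of \cite{TLZO} as follows. An exact formula for the gradient replaces the approximation in their Lemma~3. The smoothness and descent estimates of their Lemma~6 are not needed. Neither is the $1+\pi$ comparison, which is the third part of their Lemma~7. The first two inequalities of \eqref{eq:drift} correspond to the remaining parts of that lemma, and we reprove them. Finally, cone invariance and convergence each follow in a line from Lemma~\ref{lem:key}.

\section{Discussion}\label{sec:discuss}

To prove max-margin token selection, one need not show that gradient descent is pulled toward the max-margin axis. It is enough that it moves away from the axis slowly. The proof sees the data only through keys and scores. It therefore also covers the model $\vb^\top\X_i^\top\mathbb{S}(\X_i\W\bm{q}_i)$ with fixed queries $\bm{q}_i$ and trainable $\W$: take the matrices $\xb_{i\tau}\bm{q}_i^\top$ as keys, with the Frobenius inner product.

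The argument relies on Euclidean geometry, so it does not recover the mirror descent results of \cite{JTA}. We have not revisited the regularization-path theorems of \cite{TLZO}, and we do not claim that our rates are sharp. It would be interesting to find an analogue of \eqref{eq:drift} for the joint training of $\vb$ and $\pb$.

\appendix

\paragraph{Roadmap.} Appendix~\ref{app:basic} computes the gradient and proves the one-step inequality behind \eqref{eq:idea}. Appendix~\ref{app:proofs} verifies the drift condition, proves both theorems, and shows why $\ell'<0$ is needed. The main result, Theorem~\ref{thm:local}, uses only Appendices~\ref{app:basic}, \ref{app:drift} and~\ref{app:local}.

\section{Addendum to Section~\ref{sec:intro}}\label{app:basic}

Throughout, \eqref{eq:svm} is feasible for $\bal$, with solution $\ub$ and active set $\Sc$. We set $Z=\max_{j\in\Jc}\tn{\zb_j}$. For $\pb=a\ub+\wb$ we write $y_j=\ip{\zb_j}{\wb}$, so that $\ip{\zb_j}{\pb}=a+y_j$ for $j\in\Sc$.

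\subsection{Preliminaries on the Gradient and the SVM}

Let $s_{i\tau}=\mathbb{S}(\Kb_i\pb)_\tau$ and $\bar\gamma_i=\sum_\tau s_{i\tau}\gamma_{i\tau}$, so that $\Lc=\frac1n\sum_i\ell(\bar\gamma_i)$. Differentiating the softmax gives
\[
\nabla\bar\gamma_i=\sum_\tau s_{i\tau}(\gamma_{i\tau}-\bar\gamma_i)\,\kb_{i\tau}.
\]
The coefficients sum to zero, so we may subtract $\kb_{i\alpha_i}$ from every key. Since $s_{i\tau}=s_{i\alpha_i}e^{-\ip{\zb_j}{\pb}}$ for $j=(i,\tau)\in\Jc$, we obtain
\begin{equation}\label{eq:grad}
\gb(\pb)=\sum_{j\in\Jc}c_j\,e^{-\ip{\zb_j}{\pb}}\,\zb_j,
\qquad
c_j=c_j(\pb)=-\frac{\ell'(\bar\gamma_i)}{n}\,s_{i\alpha_i}\,(\bar\gamma_i-\gamma_{i\tau}).
\end{equation}
Each $\bar\gamma_i$ lies between the smallest and largest score, and softmax probabilities are at most $1$. Hence one constant $C$ bounds both $|c_j|$ and $|c_j|e^{-\ip{\zb_j}{\pb}}$, for all $j$ and $\pb$. In particular, $\tn{\gb}\le G:=CZ|\Jc|$ everywhere.

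The KKT condition for \eqref{eq:svm} states that $\ub=\sum_{j\in\Sc}\lambda_j\zb_j$ with all $\lambda_j\ge0$. The $\lambda_j$ are not all zero, because $\ub\ne\bm0$. As $\sum_{j\in\Sc}\lambda_jy_j=\ip{\ub}{\wb}=0$, some $j\in\Sc$ has $y_j\le0$. Therefore
\begin{equation}\label{eq:E}
E:=\sum_{j\in\Sc}e^{-y_j}\ge1\qquad\text{for every }\pb .
\end{equation}

\subsection{One Step of Gradient Descent}

\begin{lemma}[Key Lemma]\label{lem:key}
Suppose \eqref{eq:drift} holds at $\pb=a\ub+\wb$ with constant $M$. Let $\eta>0$ satisfy $\eta\tn{\gb}\le H$, and write $\pb+\eta\gb=a'\ub+\wb'$ with $\wb'\perp\ub$. Then $a'>a$ and
\[
\tn{\wb'}^2-\tn{\wb}^2\le B\,(a'-a),\qquad\text{where }B=(2+H)M\tn{\ub}^2 .
\]
\end{lemma}

\begin{proof}
We have $a'-a=\eta\ip{\gb}{\ub}/\tn{\ub}^2>0$. Since $\wb'$ is the orthogonal projection of $\wb+\eta\gb$ onto $\ub^\perp$,
\[
\tn{\wb'}^2-\tn{\wb}^2\le2\eta\ip{\gb}{\wb}+\eta^2\tn{\gb}^2\le(2+H)M\eta\ip{\gb}{\ub}=B\,(a'-a).\qedhere
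\]
\end{proof}

\section{Addendum to Section~\ref{sec:main}}\label{app:proofs}

\subsection{The Drift Condition near a Locally-Optimal Direction}\label{app:drift}

\begin{lemma}[Local Drift]\label{lem:local}
Let Assumption~\ref{ass:loss} hold and let $\bal$ be locally optimal. There are $\delta,a_0,\kappa,M>0$ such that, whenever $a\ge a_0$ and $\tn{\wb}\le\delta a$, condition \eqref{eq:drift} holds with constant $M$ and $\ip{\gb}{\ub}\ge\kappa e^{-a}$.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1/2]$ with $\ip{\zb_j}{\ub}\ge1+2\theta$ for all $j\notin\Sc$, and set $\delta=\theta/Z$. In the cone $\tn{\wb}\le\delta a$ we have $|y_j|\le\theta a$, so
\begin{equation}\label{eq:margins}
\ip{\zb_j}{\pb}\ge a/2\quad\text{for all }j\in\Jc,
\qquad
\ip{\zb_j}{\pb}\ge(1+\theta)a\quad\text{for }j\notin\Sc .
\end{equation}
Let $a\to\infty$; the limits below are uniform over the cone. The first bound in \eqref{eq:margins} gives $s_{i\alpha_i}\to1$, and hence $\bar\gamma_i\to\gamma_{i\alpha_i}$. For $j=(i,\tau)$ it follows that
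\[
c_j\to-\frac{\ell'(\gamma_{i\alpha_i})}{n}\,(\gamma_{i\alpha_i}-\gamma_{i\tau}).
\]
By local optimality, these limits are positive for $j\in\Sc$. Call the smallest of them $3\kappa$. The second bound in \eqref{eq:margins}, inserted in \eqref{eq:grad}, gives
\[
e^a\gb=\sum_{j\in\Sc}c_je^{-y_j}\zb_j+\rb,\qquad\tn{\rb}\le Ge^{-\theta a}.
\]
Since $\tn{\wb}\le\delta a$, the numbers $\tn{\rb}$, $|\ip{\rb}{\ub}|$ and $|\ip{\rb}{\wb}|$ all tend to $0$. Fix $a_0>0$ such that, for $a\ge a_0$, all three are at most $\kappa$ and $c_j\ge2\kappa$ for every $j\in\Sc$. Using \eqref{eq:E} and $ye^{-y}\le1$, we find
\begin{align*}
e^a\ip{\gb}{\ub}&\ge2\kappa E-\kappa\ge\kappa E\ge\kappa,\\
e^a\tn{\gb}&\le CZE+\kappa\le(CZ+\kappa)E,\\
e^a\ip{\gb}{\wb}&\le\sum_{j\in\Sc}c_jy_je^{-y_j}+\kappa\le C|\Sc|+\kappa\le(C|\Sc|+\kappa)E .
\end{align*}
The lemma follows with $M=1+C\max(Z,|\Sc|)/\kappa$.
\end{proof}

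\subsection{Proof of Theorem~\ref{thm:global}}

\begin{proof}
Let $\Delta_i>0$ be the gap between the two score values of input $i$. For $\tau\ne\alpha_i=\opt_i$ we have $\bar\gamma_i-\gamma_{i\tau}=s_{i\alpha_i}\Delta_i$. So, at every $\pb$, the coefficient $c_{(i,\tau)}$ in \eqref{eq:grad} is positive and does not depend on $\tau$. Since $\ip{\zb_j}{\ub}\ge1$ and $\tn{\zb_j}\le Z$,
\begin{equation}\label{eq:global}
\ip{\gb}{\ub}>0\quad\text{and}\quad\tn{\gb}\le Z\ip{\gb}{\ub}\qquad\text{on all of }\R^d .
\end{equation}
Thus $a(t)$ increases, and $\tn{\pb(t+1)-\pb(t)}\le Z\tn{\ub}^2\,(a(t+1)-a(t))$. If $a(t)$ were bounded, the trajectory would have finite length. By continuity its limit would be a zero of $\gb$, contradicting \eqref{eq:global}. Hence $a(t)\to\infty$, and so $\tn{\pb(t)}\to\infty$.

Now let $n=1$, so that all $c_j$ equal one number $c=c(\pb)>0$. For $a\ge0$, \eqref{eq:E} and $ye^{-y}\le1$ give
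\[
\ip{\gb}{\ub}\ge ce^{-a}E\ge ce^{-a},
\qquad
\ip{\gb}{\wb}=c\sum_{j\in\Jc}e^{-a\ip{\zb_j}{\ub}}\,y_je^{-y_j}\le Tce^{-a}.
\]
So \eqref{eq:drift} holds with $M=\max(Z,T)$ whenever $a\ge0$. Pick $t_0$ with $a(t_0)\ge0$. Summing Lemma~\ref{lem:key} with $H=\eta G$ gives $\tn{\wb(t)}^2\le\tn{\wb(t_0)}^2+Ba(t)$ for $t\ge t_0$. Therefore $\wb(t)/a(t)\to\bm0$, that is, $\pb(t)/a(t)\to\ub$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

\begin{proof}
Take $\delta,a_0,\kappa,M$ from Lemma~\ref{lem:local}, and take $B$ from Lemma~\ref{lem:key} with $H=\bar\eta G$. Define
\[
a_1=\max\Big(a_0,\frac{B}{2\delta^2}\Big),\qquad
\Dc=\{\pb:\ a\ge a_1,\ \tn{\wb}\le\delta a\}.
\]
With $\rho=(\tn{\ub}^2+\delta^2)^{1/2}$, set $\mu=1-\tn{\ub}/\rho$ and $R=\rho a_1$. The condition $\cos(\pb,\ub)\ge1-\mu$ reads $\tn{\pb}\le\rho a$, which implies $\tn{\wb}\le\delta a$. Together with $\tn{\pb}\ge R$ it also implies $a\ge a_1$. Thus $\Cc_{\mu,R}(\ub)\subseteq\Dc$. By Lemma~\ref{lem:local}, $\Dc$ contains no stationary point.

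Consider one step from a point of $\Dc$. Lemma~\ref{lem:key} gives $a'>a$ and, since $B\le2\delta^2a$,
\[
\tn{\wb'}^2\le\delta^2a^2+2\delta^2a\,(a'-a)\le(\delta a')^2 .
\]
So the iterates stay in $\Dc$, and both lemmas apply at every step. By Lemma~\ref{lem:local},
\[
e^{a'}-e^{a}\ge e^a(a'-a)=\eta e^a\ip{\gb}{\ub}/\tn{\ub}^2\ge\eta\kappa/\tn{\ub}^2 .
\]
Summing this inequality, and that of Lemma~\ref{lem:key}, over the first $t$ steps yields
\[
a(t)\ge\log\big(\eta\kappa t/\tn{\ub}^2\big),\qquad
\tn{\wb(t)}^2\le\tn{\wb(0)}^2+Ba(t).
\]
Hence $\tn{\pb(t)}\ge a(t)\tn{\ub}\to\infty$. Finally, since $1-(1+x)^{-1/2}\le x/2$ for $x\ge0$,
\[
1-\cos(\pb(t),\ub)\le\frac{\tn{\wb(t)}^2}{2a(t)^2\tn{\ub}^2}=O\Big(\frac1{a(t)}\Big)=O\Big(\frac1{\log t}\Big).\qedhere
\]
\end{proof}

\noindent\textbf{Normalized gradient descent.} The same proof handles the update $\pb\mapsto\pb+\eta\gb/\tn{\gb}$ with $\eta\le\bar\eta$. Apply Lemma~\ref{lem:key} with stepsize $\eta/\tn{\gb}$ and $H=\bar\eta$, and define $\Dc$ and $R$ from the resulting $B$. By \eqref{eq:drift}, each step now increases $a$ by at least $\eta/(M\tn{\ub}^2)$. Therefore $1-\cos(\pb(t),\ub)=O(1/a(t))=O(1/t)$.

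\subsection{The Derivative of the Loss Must Not Vanish}\label{app:example}

The proofs above do not use this subsection. It shows that ``strictly decreasing'' cannot literally replace $\ell'<0$ in either theorem. Let $\ell(x)=-x^3$, which is smooth and strictly decreasing but has $\ell'(0)=0$.

For Theorem~\ref{thm:global}, take one input with two distinct keys and scores $(1,-1)$. Then $\bar\gamma_1=0$ at $\pb=\bm0$, so gradient descent started there never moves.

For Theorem~\ref{thm:local}, take $n=T=2$, $Y_1=Y_2=1$, $\vb=(0,0,1)$, and
\[
\X_1=\begin{bmatrix}1&0&0\\0&0&-1\end{bmatrix},\qquad
\X_2=\begin{bmatrix}0&1&1\\0&0&0\end{bmatrix},\qquad
\Kb_i=\X_i\,\mathrm{diag}(1,1,0).
\]
The scores are $(0,-1)$ and $(1,0)$. So $\bal=(1,1)$ is locally optimal, with $\ub=(1,1,0)$. Writing $q_i=1/(1+e^{p_i})$, we have $\Lc=\frac12\big(q_1^3-(1-q_2)^3\big)$. A step of \eqref{eq:gd} leaves $p_3$ fixed and maps
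\[
p_1\mapsto p_1+\tfrac{3\eta}2\,q_1^3(1-q_1),\qquad
p_2\mapsto p_2+\tfrac{3\eta}2\,q_2(1-q_2)^3 .
\]
Each increment is a positive continuous function of its own coordinate, so $p_1,p_2\to\infty$. The increments of $e^{3p_1}$ and $e^{p_2}$ then tend to $9\eta/2$ and $3\eta/2$, respectively. Hence, for every initialization and every $\eta>0$, we have $\pb(t)/\log t\to(1/3,1,0)$, which is not parallel to $\ub$.

\end{document}
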